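# The Largest Classification Gain of a Log-Concave Source

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much classification gain a signal can show when it has no classes. We consider a scalar memoryless source with a log-concave density, whose samples are divided into at most $J$ classes by an arbitrary, possibly randomized, rule. For every $J\ge2$ we find the largest possible gain $\gamma_J$, and we prove that only exponential sources attain it. The constants come from an explicit recursion and increase from $\gamma_2\approx1.385$ to $12/e^2\approx1.624$. The best bound available from earlier results is $2\pi/e\approx2.311$. The limit $J\to\infty$ gives a new proof of the minimum entropy theorem of Melbourne, Nayar and Roberto. We also show that $\gamma_J$ is the exact large-sample threshold above which an observed gain rules out a single log-concave source.

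## 1. Introduction

Images and audio are often coded by sorting the samples into classes and giving each class its own coder. The benefit is measured by the classification gain. Ma [1] turned this measure into a blind classification method: the classes that maximize the gain are reported as the sources of the signal.

The gain, however, is computed with Gaussian coders. A homogeneous but non-Gaussian signal can therefore gain from being cut into pieces. Before a gain is read as evidence of classes, one should know how much gain is possible without them. We answer this question when "homogeneous" means log-concave. This model includes the Gaussian, Laplacian, uniform and exponential laws, and it is an established null hypothesis for detecting mixtures [2].

In data compression, the term classification gain is due to Joshi et al. [3]. For finely quantized sources, the factor $2\pi e/12$ lost by using intervals goes back to Gish and Pierce [4]. Sullivan [5] used memorylessness to design quantizers for exponential sources recursively, and we use the same device.

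In pattern recognition, the same objective appears as minimum error thresholding [6], as the Gaussian classification likelihood [7], and as cross-entropy clustering [8]. Bahraini [9] recently bounded a related fitting gain for balanced splittings of a Gaussian mixture.

The closest earlier work concerns entropy. Improving a bound of Marsiglietti and Kostina [10], Melbourne, Nayar and Roberto [11] proved that a log-concave variable with variance $\sigma^2$ satisfies
$$h(X)\ge 1+\ln\sigma. \tag{1}$$
Inequality (1) has since been extended to vectors [12] and given a stability estimate [13]. It bounds the gain by $2\pi/e$, as shown in Section 3. That bound ignores the number of classes and is not sharp even as $J\to\infty$.

Our result is exact for each $J$. Its proof does not use (1), and it implies (1). The usual localization method of Fradelizi and Guédon [14], on which [11] relies, reduces such problems to densities with two log-affine pieces. We perturb the density in their manner, but we also tilt the Gaussian coders. This removes the constraint on the mean and leaves a single piece.

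*Our contribution:* We find the maximum gain over all log-concave sources and all classifications with at most $J$ classes. We identify the maximizing sources, give an optimal classification, and derive a sharp threshold for sampled signals.

*Organization of the paper:* Section 2 fixes the model, and Section 3 recalls the gain. Section 4 constructs the extremal classification. Section 5 proves that no source and no rule can do better. Section 6 gives numerical values, and Section 7 concludes.

## 2. Signal Model

A *source* is a real random variable $X$ with a density $f$ and finite variance $\sigma^2$. It is *log-concave* if $f=e^{-V}$ on an open interval $I$, with $V$ convex, and $f=0$ elsewhere. It is *standardized* if it has mean $0$ and variance $1$.

For $0<T\le\infty$, let $X_T$ have density $e^{-x}/C_T$ on $(0,T)$, where $C_T=1-e^{-T}$. An *exponential source* is a nonconstant affine function of $X_\infty$.

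A *classification with at most $J$ classes* is a family of measurable functions $a_1,\dots,a_J\ge0$ with sum $1$. A sample $x$ receives the label $Z=i$ with probability $a_i(x)$. This covers both the integer and the relaxed memberships of [1]. Class $i$ has probability $p_i=\int a_if$, mean $\mu_i$ and variance $\sigma_i^2$. Classes of probability zero are discarded. In an *interval classification*, the $a_i$ are indicators of intervals.

Unimodality alone would not bound the gain. The equal mixture of the uniform laws on $[-1,1]$ and $[-\epsilon,\epsilon]$ is unimodal, and its gain with the classes $\{|x|\le\epsilon\}$ and $\{|x|>\epsilon\}$ tends to infinity as $\epsilon\to0$.

## 3. Classification Gain

All entropies are in nats. The gain of [1], and its logarithmic form, are
$$G=\frac{\sigma^2}{e^{2H(Z)}\prod_i(\sigma_i^2)^{p_i}},\qquad g=\tfrac12\ln G=\ln\sigma-\sum_ip_i\ln\frac{\sigma_i}{p_i}.$$
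Both are invariant under affine changes of $X$. The Gaussian maximum entropy bound gives
$$h(X)\le H(Z)+\sum_i \frac{p_i}{2}\ln(2\pi e\sigma_i^2).$$
Together with (1), this yields $G\le2\pi/e$ for log-concave sources.

A density bounded by $M$ has variance at least $1/(12M^2)$. Also $p_i\sigma_i^2\le\sigma^2$. Hence
$$\frac{p_i}{\sqrt{12}\,\|f\|_\infty}\le\sigma_i\le\frac{\sigma}{\sqrt{p_i}}. \tag{2}$$

We need the standard description of the gain through code lengths [7, 8].

**Lemma 3.1.** *Let $w_1,\dots,w_J>0$ have sum $1$, let $v_i>0$ and $m_i\in\mathbb R$, and put*
$$\psi_i(x)=\ln\frac{v_i}{w_i}+\frac{(x-m_i)^2}{2v_i^2}-\frac12. \tag{3}$$
*Every source has a classification with at most $J$ classes such that $g\ge\ln\sigma-\mathbb E\min_i\psi_i(X)$.*

**Proof.** Assign each $x$ to an index minimizing $\psi_i(x)$. Since $\ln z\le(z^2-1)/2$, the mean of $\psi_i$ on class $i$ is at least $\ln(\sigma_i/w_i)$. Finally, $\sum_i p_i\ln(p_i/w_i)\ge0$. ∎

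## 4. Classification Algorithm

This section finds the best interval classification of $X_\infty$.

Under the measure $e^{-x}dx$ on $\mathbb R$, consider an interval $[b,b+t]$ with mass $q$ and mean $\mu$, and put $y=t/2$. Direct integration shows that its standard deviation $s(t)$ satisfies
$$s(t)^2=1-\frac{y^2}{\sinh^2y},$$
and that
$$\mu+\ln q=\ell(t):=\ln(1-e^{-t})+1-\frac{t}{e^t-1}. \tag{4}$$
Set $s(\infty)=\ell(\infty)=1$, and define
$$\rho=\frac{(\ln s)'}{\ell'},\qquad \beta=\ell-1-\ln s,\qquad \beta_0=\tfrac12\ln\frac{12}{e^2}.$$

**Lemma 4.1.** *As $t$ increases from $0$ to $\infty$, the following hold.*

(a) *$\ell$ increases strictly from $-\infty$ to $1$, and $s$ increases from $0$ to $1$.*

(b) *$\rho$ increases strictly, and $\rho(t)=1+t^2/30+O(t^4)$ near $0$.*

(c) *$(1-s^2)\rho$ decreases.*

(d) *$\beta$ decreases strictly from $\beta_0$ to $0$. Near $0$ we have $\beta(t)=\beta_0-t^2/60+O(t^4)$, and for all $t$,*
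$$\beta'(t)=-\frac{t(\rho(t)-1)}{4\sinh^2(t/2)}. \tag{5}$$

**Proof.** Differentiation gives $\ell'=t/(4\sinh^2y)$, and (a) follows. It also gives
$$\rho=\frac{(y\coth y-1)\sinh^2y}{\sinh^2y-y^2}=\frac{\sum_{n\ge2}(n-1)\,t^{2n}/(2n)!}{\sum_{n\ge2}t^{2n}/(2n)!}.$$
Thus $\rho$ is the mean of $n-1$ under weights proportional to $t^{2n}/(2n)!$, and $t\rho'$ is twice the variance of $n$. This proves (b).

For (c), write
$$(1-s^2)\rho=\frac{(y\coth y-1)/y^2}{(\sinh^2y-y^2)/y^4}.$$
The numerator equals $\sum_{k\ge1}2/(y^2+k^2\pi^2)$, which decreases. The denominator is a power series in $y^2$ with positive coefficients, so it increases.

For (d), note that $\beta'=(1-\rho)\ell'$. As $t\to0$, we have $\ell(t)=\ln t+o(1)$ and $s(t)\sim t/\sqrt{12}$. ∎

Consider an interval classification of $X_T$ with lengths $t_i$. By (4), $\mu_i+\ln(C_Tp_i)=\ell(t_i)$ and $\mathbb EX_T+\ln C_T=\ell(T)$. Averaging the first identity and subtracting the second gives $\sum_i p_i\ln p_i=\sum_i p_i\ell(t_i)-\ell(T)$. Therefore
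$$g=\sum_ip_i\beta(t_i)-\beta(T). \tag{6}$$

**Algorithm 1 (extremal classification with $J$ classes).**

1. Set $g_1=0$.
2. For $j=1,\dots,J-1$, let $\tau_j>0$ be the solution of
$$\beta(\tau)-\frac{\tau(\rho(\tau)-1)}{1-e^{-\tau}}=g_j, \tag{7}$$
and set $g_{j+1}=g_j+\tau_j(\rho(\tau_j)-1)$.
3. Return $\gamma_J=e^{2g_J}$ and the partition of $(0,\infty)$ into consecutive intervals of lengths $\tau_{J-1},\dots,\tau_1,\infty$.

**Lemma 4.2.** *Algorithm 1 is well defined. Its partition has gain $\gamma_J$, which is the maximum over interval classifications of $X_\infty$ with at most $J$ classes. The sequence $\gamma_J$ increases strictly, and*
$$\gamma_J=\frac{12}{e^2}\left(1-\frac{9+o(1)}{10J^2}\right).$$

**Proof.** The case $J=1$ is trivial. Suppose that the maximum of $g$ with at most $j$ classes is $g_j<\beta_0$. By (6) and memorylessness, the best value with first class $(0,t)$ and at most $j$ further classes is
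$$\phi(t)=(1-e^{-t})\beta(t)+e^{-t}g_j<\beta_0.$$
By (5), $e^t\phi'(t)$ equals the left side of (7) at $t$, minus $g_j$. By Lemma 4.1, that left side decreases strictly from $\beta_0$ to $-\infty$. So $\tau_j$ exists, is unique, and maximizes $\phi$. Substitution gives $\phi(\tau_j)=g_{j+1}>g_j$, which completes the induction.

The increments $\tau_j(\rho(\tau_j)-1)$ are summable, so $\tau_j\to0$. Put $\delta_j=\beta_0-g_j$. Equation (7) gives $\delta_j\sim\tau_j^2/20$, while $\delta_j-\delta_{j+1}\sim\tau_j^3/30$. Hence
$$\delta_{j+1}^{-1/2}-\delta_j^{-1/2}\to\sqrt{20}/3,$$
and $\delta_J\sim9/(20J^2)$. ∎

## 5. Performance Analysis

We show that the gain produced by Algorithm 1 cannot be exceeded. The following facts about log-concave densities are standard.

**Lemma 5.1** [15, 16, 17]. *There are absolute constants $A,c>0$ such that every standardized log-concave density satisfies $f(x)\le\min\{1,Ae^{-c|x|}\}$. Every sequence of such densities has a subsequence converging in $L^1$ to such a density.*

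**Definition.** Fix $J\ge2$. Let $g^*$ be the supremum of $g$ over all log-concave sources and all classifications with at most $J$ classes. A source and a classification attaining $g^*$ form an *extremal pair*.

By (2) and Lemma 4.2, $0<g_J\le g^*<\infty$.

**Lemma 5.2.** *An extremal pair exists.*

**Proof.** Take a maximizing sequence $(f_n,a^{(n)})$ with standardized sources. Along a subsequence, $f_n\to f$ in $L^1$, and each $a_i^{(n)}\to a_i$ weak-\* in $L^\infty$. By the uniform tail bound,
$$\int x^ka_i^{(n)}f_n\to\int x^ka_if\qquad(k=0,1,2).$$
The term $p_i\ln(\sigma_i/p_i)$ therefore converges to its value at $(f,a)$ if the limiting probability is positive. Otherwise it tends to zero, by (2). ∎

The next lemma is the main step. The function $U$ in its proof is modeled on the optimality conditions for log-concave density estimation [18].

**Lemma 5.3.** *In every extremal pair, $V=-\ln f$ is affine on $I$.*

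**Proof.** Standardize the source. Define $\psi_i$ by (3) with $(w_i,m_i,v_i)=(p_i,\mu_i,\sigma_i)$, and put
$$\psi=\min_i\psi_i,\qquad \Lambda(x)=\psi(x)+g^*-\frac{x^2-1}{2}.$$
We have $\mathbb E\psi(X)\le\mathbb E\psi_Z(X)=-g^*$. Lemma 3.1 and the definition of $g^*$ give the reverse inequality. Thus $\mathbb E\Lambda(X)=0$.

*Step 1: tilting the coders.* Let $M(\theta)=\sum_ip_ie^{\theta\mu_i+\theta^2\sigma_i^2/2}$. This is the moment generating function of a law with mean $0$ and variance $1$, so
$$\ln M(\theta)=\theta^2/2+O(|\theta|^3).$$
Completing the square shows that $\psi_i(x)-\theta x+\ln M(\theta)$ again has the form (3), with
$$v_i=\sigma_i,\qquad m_i=\mu_i+\theta\sigma_i^2,\qquad w_i=p_ie^{\theta\mu_i+\theta^2\sigma_i^2/2}/M(\theta).$$

Let $\tilde f$ be any log-concave density, with mean $m$ and second moment $1+r$. Apply Lemma 3.1 to $\tilde f$ and the tilted functions with $\theta=m$. Since no gain exceeds $g^*$,
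$$g^*\ge\tfrac12\ln(1+r-m^2)-\int\psi\tilde f+m^2-\ln M(m).$$
Equivalently,
$$\int\Lambda\tilde f\ge\tfrac12\ln(1+r-m^2)-\frac r2+m^2-\ln M(m).$$
On expanding the right side, the terms in $r$ and in $m^2$ cancel. So there is a constant $K$ such that, for small $m$ and $r$,
$$\int\Lambda\tilde f\ge-K(r^2+|m|^3). \tag{8}$$

*Step 2: perturbing the source.* Call a Lipschitz function $\xi$ on $\mathbb R$ *admissible* if $V+\epsilon\xi$ is convex on $I$ for all small $\epsilon>0$. Take $\tilde f$ proportional to $fe^{-\epsilon\xi}$. Since $f$ has exponential tails, we may expand in $\epsilon$. We get $m=O(\epsilon)$ and $r=-\epsilon\kappa+O(\epsilon^2)$, where $\kappa=\operatorname{Cov}(\xi(X),X^2)$. Then (8) gives, for some constant $K'$,
$$-\epsilon\,\mathbb E[\xi\Lambda]+\frac{\epsilon^2}{2}\mathbb E[\xi^2\Lambda]\ge-K'(\kappa^2\epsilon^2+\epsilon^3).$$
Two conclusions follow.

(i) If $\xi$ is admissible, then $\mathbb E[\xi\Lambda]\le0$.

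(ii) If $\xi$ and $-\xi$ are both admissible, then $\mathbb E[\xi\Lambda]=0$. If also $\kappa=0$, then $\mathbb E[\xi^2\Lambda]\ge0$.

*Step 3: integrating twice.* By (ii), $\mathbb E[X\Lambda]=0$. By (i), the function
$$U(u)=\mathbb E[(X-u)_+\Lambda]=\mathbb E[(u-X)_+\Lambda]$$
is nonpositive. It is continuous, decays exponentially, and satisfies $U''=\Lambda f$ on $I$.

We claim that $U$ does not vanish identically on any subinterval of $I$. If it did, $\Lambda$ would vanish there. Some $\psi_i$ would then agree with $(x^2-1)/2-g^*$ at infinitely many points, and hence everywhere. This forces $\sigma_i=1$, $\mu_i=0$ and $\ln(1/p_i)=-g^*<0$, which is impossible.

Let $\zeta$ be locally Lipschitz, and suppose that $d\zeta'$ is a signed measure of at most polynomial growth. Since $\Lambda$ is orthogonal to $1$ and $X$, Taylor's formula and Fubini's theorem give
$$\mathbb E[\zeta\Lambda]=\int U\,d\zeta'. \tag{9}$$

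*Step 4: excluding curvature.* Suppose that $V$ is not affine on some compact interval $[c,d]\subset I$. Let $\chi=V$ on $[c,d]$, and extend $\chi$ affinely on each side with the slopes $V'(c+)$ and $V'(d-)$. Then $\chi$ is convex and Lipschitz, and $V-\chi$ is convex on $I$. Hence every function $\xi=\alpha x+\lambda\chi$ with $\alpha,\lambda\in\mathbb R$ is admissible.

By (ii) and (9), $\int U\,d\chi'=0$. Since $U\le0$, it follows that $U=0$ almost everywhere with respect to $d\chi'$.

Choose $(\alpha,\lambda)\ne(0,0)$ such that $\kappa=0$. This is possible because $\kappa=0$ is one linear equation in two unknowns. Using $d(\xi^2)'=2(\xi')^2du+2\lambda\xi\,d\chi'$ in (9), we obtain
$$\mathbb E[\xi^2\Lambda]=2\int U(u)\,\xi'(u)^2\,du.$$
The function $\xi$ is nonconstant on $I$ and has a monotone derivative. So $\xi'\neq0$ on some subinterval of $I$. By Step 3, the integral is strictly negative. This contradicts (ii). ∎

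Classes with unequal variances need not be intervals for a general source. For the sources $X_T$, the next lemma shows that intervals suffice. Its second case uses concave minimization over a polytope of class means, a standard device in partition problems [19].

**Lemma 5.4.** *For every classification of $X_T$, $0<T\le\infty$, there is an interval classification with the same class probabilities, in some order, and at least the same gain.*

**Proof.** We keep the probabilities fixed and show that $\sum_i p_i\ln\sigma_i$ need not increase. We use induction on the number $k$ of classes, for all $T$ at once. The case $k=1$ is trivial. Let $f$ and $F$ be the density and distribution function of $X_T$.

*Case 1: some class, say class $k$, has $\sigma_k\ge1$.* Define
$$S(x)=F^{-1}\Big(\int_0^x(1-a_k)f\Big),\qquad T'=F^{-1}(1-p_k).$$
Then $S$ is nondecreasing and $S(x)\le x$. Since $f$ decreases, for $0<x<x'<T$ we have
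$$\int_{S(x)}^{S(x')}f\le\int_x^{x'}f\le\int_{S(x)}^{S(x)+x'-x}f.$$
So $S$ is $1$-Lipschitz and cannot increase any variance.

The map $S$ carries the measure $(1-a_k)f\,dx$ to $f\,dx$ on $(0,T')$. The images of the first $k-1$ classes therefore form a classification of $X_{T'}$, to which the induction hypothesis applies. Replace class $k$ by the interval $(T',T)$. Its standard deviation is at most $1\le\sigma_k$.

*Case 2: $\sigma_i<1$ for all $i$.* For $\mu\le1-\ln(C_Tp_i)$, define
$$\Phi_i(\mu)=\ln s(t)-\frac{s(t)^2}{2}-\frac{\mu^2}{2},\qquad\text{where }\ell(t)=\mu+\ln(C_Tp_i).$$
This function is continuous, with derivative $(1-s^2)\rho-\mu$ in the interior of its domain. It is concave by Lemma 4.1(a) and (c).

For each ordering $\pi$ of the classes, let $\mu^\pi$ be the vector of class means of the corresponding interval classification. For any real numbers $c_i$,
$$\sum_i c_ip_i\mu_i=\mathbb E[c_ZX].$$
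By the rearrangement inequality, this is largest for intervals ordered by increasing $c_i$. By separation, $(\mu_1,\dots,\mu_k)$ lies in the convex hull of the vectors $\mu^\pi$. In particular, by (4), $\mu_i$ lies in the domain of $\Phi_i$.

Fix $i$. By (4), there is an interval $B=[b,b+t]$ with mass $C_Tp_i$ and mean $\mu_i$ under $e^{-x}dx$. The function
$$D(x)=\big(a_i(x)\mathbf 1_{(0,T)}(x)-\mathbf 1_B(x)\big)e^{-x}$$
is nonpositive on $B$ and nonnegative off $B$, and $\int D=\int xD=0$.

If $t<\infty$, integrating $(x-b)(x-b-t)D(x)\ge0$ gives $\sigma_i\ge s(t)$. If $t=\infty$, then $(b-x)D(x)$ is nonnegative with integral zero. In that event $D=0$ almost everywhere and $\sigma_i=1$, contrary to assumption.

The function $\ln z-z^2/2$ increases on $(0,1]$. Thus $\ln\sigma_i\ge\Phi_i(\mu_i)+(\sigma_i^2+\mu_i^2)/2$. Summing and using concavity,
$$\sum_ip_i\ln\sigma_i\ \ge\ \sum_ip_i\Phi_i(\mu_i)+\tfrac12\mathbb EX_T^2\ \ge\ \min_\pi\sum_ip_i\Phi_i(\mu_i^\pi)+\tfrac12\mathbb EX_T^2.$$
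The last expression is exactly the value of $\sum_i p_i\ln\sigma_i$ for the minimizing interval classification. ∎

**Lemma 5.5.** *Fix positive probabilities $p_1,\dots,p_k$ with sum $1$, where $k\ge2$. The gain of the interval classification of $X_T$ with these probabilities, from left to right, is strictly increasing in $T\in(0,\infty]$.*

**Proof.** Put $\eta=1/(e^T-1)$ and $u_i=\eta+\sum_{j>i}p_j$ for $0\le i\le k$. The lengths of the classes are $t_i=\ln(u_{i-1}/u_i)$. For $\eta>0$,
$$-p_i\frac{dt_i}{d\eta}=\frac{p_i^2}{u_{i-1}u_i}=4\sinh^2\frac{t_i}{2},\qquad -\frac{dT}{d\eta}=4\sinh^2\frac T2.$$
Now use (5), (6) and $\sum_i t_i=T$:
$$\frac{dg}{d\eta}=\sum_it_i(\rho(t_i)-1)-T(\rho(T)-1)=\sum_it_i\big(\rho(t_i)-\rho(T)\big).$$
This is negative by Lemma 4.1(b). By (6), $g$ is continuous at $\eta=0$. ∎

**Theorem 5.6.** *Let $J\ge2$. Every classification of a log-concave source with at most $J$ classes satisfies*
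$$G\le\gamma_J<\frac{12}{e^2}.$$
*Equality $G=\gamma_J$ is attained by $X_\infty$ with the partition of Algorithm 1, and it is possible only for exponential sources. The constant $12/e^2$ is the best bound that is independent of $J$.*

**Proof.** An extremal pair exists by Lemma 5.2. Take any such pair. By Lemma 5.3, its source is either uniform or an affine image of some $X_T$. For a uniform source, (2) gives $\sigma_i\ge p_i\sigma$ and hence $g\le0$. This is excluded because $g^*>0$.

By Lemma 5.4, some interval classification of $X_T$ also attains $g^*$. It has at least two classes, again because $g^*>0$. Lemma 5.5 then forces $T=\infty$. Lemma 4.2 gives $g^*=g_J$ and the remaining claims. ∎

**Corollary 5.7** (Melbourne, Nayar and Roberto [11]). *Every log-concave source satisfies $h(X)\ge1+\ln\sigma$.*

**Proof.** By conditioning on compact subintervals that exhaust $I$, we may assume that $f$ is continuous and positive on a compact interval and zero elsewhere. Divide this interval into $J$ equal parts with midpoints $x_i$. As $J\to\infty$,
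$$\frac{\sigma_i}{p_i}=\frac{1+o(1)}{\sqrt{12}\,f(x_i)}$$
uniformly in $i$. Hence $g\to\ln(\sqrt{12}\,\sigma)-h(X)$. By Theorem 5.6, this limit is at most $\ln\sqrt{12}-1$. ∎

We now return to the sampled problem of [1]. A class with one sample has variance zero and makes the gain infinite. Given independent samples $x_1,\dots,x_N$, let $\widehat G_N$ therefore be the largest sample gain over partitions into at most $J$ classes of at least two samples each.

**Corollary 5.8.** *Fix $J\ge2$ and $\epsilon>0$. Then*
$$\sup_{f\ \text{log-concave}}\mathbb P\big(\widehat G_N>\gamma_J+\epsilon\big)\to0\qquad(N\to\infty).$$
*For an exponential source, $\widehat G_N\to\gamma_J$ in probability.*

**Proof.** Standardize $f$. Let $F,F_N$ be the true and empirical distribution functions, and let $Q,Q_N$ be their quantile functions. Put $W^2=\int_0^1(Q-Q_N)^2$. The inequality $(x-x')^2\le2\big|x|x|-x'|x'|\big|$ gives
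$$W^2\le4\int|x|\,|F_N-F|\,dx.$$
Since $\mathbb E|F_N-F|\le\sqrt{F(1-F)/N}$, Lemma 5.1 gives $\mathbb EW^2\le CN^{-1/2}$ with an absolute constant $C$.

By Markov's inequality and a union bound, the following both hold with probability at least $1-CN^{-1/10}-N^{-1}$:

- $W\le N^{-1/5}$;
- any two samples differ by at least $N^{-3}$.

We work on this event. Given a partition of the samples, assign the interval from $Q((n-1)/N)$ to $Q(n/N)$ to the class of the $n$th smallest sample. This is a classification of $X$ with the same probabilities $p_i$. Writing hats for sample quantities, the triangle inequality in $L^2$ gives
$$|\hat\sigma-1|\le W,\qquad |\hat\sigma_i-\sigma_i|\le W/\sqrt{p_i}.$$

If $p_i\ge N^{-1/10}$, then (2) gives $|\hat\sigma_i/\sigma_i-1|\le\sqrt{12}\,N^{-1/20}$. If $p_i<N^{-1/10}$, we use $\hat\sigma_i\ge N^{-3}/2$ and $\sigma_i\le\sqrt N$ to get
$$p_i\ln(\sigma_i/\hat\sigma_i)\le N^{-1/10}\ln(2N^{7/2}).$$
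Thus $\hat g\le g+o(1)\le g_J+o(1)$, uniformly over partitions and sources.

For an exponential source, apply the law of large numbers to the partition of Algorithm 1. ∎

**Remark 1.** Corollary 5.8 lets the maximized gain serve as a test of homogeneity, and it shows that no threshold below $\gamma_J$ is valid for all log-concave sources. The test is one-sided: a gain below $\gamma_J$ does not prove that the signal has a single source.

## 6. Numerical Results

The table gives rounded values from Algorithm 1. No proof depends on them.

| $J$ | $\gamma_J$ | $10\log_{10}\gamma_J$ | first length $\tau_{J-1}$ |
|---|---|---|---|
| 2 | 1.39 | 1.42 dB | 1.69 |
| 3 | 1.50 | 1.77 dB | 1.06 |
| 4 | 1.55 | 1.90 dB | 0.78 |
| 5 | 1.57 | 1.97 dB | 0.62 |
| $\infty$ | 1.62 | 2.11 dB | 0 |

For comparison, the earlier bound $2\pi/e$ is $3.64$ dB for every $J$.

Consider the first two Gaussian examples of [1], with equal class proportions. The first has means $128$ and $16$ and common variance $16$. Its true labels give $G=197/4$, far above every $\gamma_J$.

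The second has common mean $128$ and variances $2500$ and $25$. The two classes $\{|x-128|\le11\}$ and $\{|x-128|>11\}$ give $G\approx1.73$. This exceeds $12/e^2$, so no classification of a single log-concave source could produce it. The bound $2\pi/e$ would not allow this conclusion.

## 7. Conclusion

For each number of classes, we have found the largest classification gain that a scalar log-concave source can produce. It is attained only by exponential sources, and it approaches $2.11$ dB as the number of classes grows. The result strengthens the sharp entropy bound for log-concave variables and calibrates blind classification by compression. The corresponding exact constants for symmetric sources and for vector sources are not determined here.
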